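# The Value of Cycling in Constrained Optimization with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the objective and constraints of a problem respond to its decision, the usual benchmark is the constrained optimal point, which is the best decision to hold forever. Retraining algorithms, however, are evaluated against the distributions left by the previous decision. We ask whether the optimal point remains optimal under this timing. It does not: alternating between two decisions can be strictly better, however weak the feedback. When the constraints contribute at most $1/2$ to the contraction factor $q<1$ of retraining, we determine the worst-case gain exactly. It is the fraction $4q/(1+q)^2$ of the largest possible gain over the equilibrium. When only the constraints respond, the worst-case gain is cubic in their sensitivity. Its sharp leading constant is $8/27$ for one constraint and $0.914\ldots$ for any larger number, where the extremal response traces a cycloid. We also give a sharp condition under which an equilibrium at a vertex cannot be beaten.

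## I. Introduction

A deployed decision often changes the data on which later decisions are judged, and the change takes time. Drivers adapt to last period's parking prices, so the operator sets today's prices against the demand that those earlier prices created.

Performative prediction [2] models such feedback by a Lipschitz map from decisions to distributions. Wang, Liu, Parisini, Zavlanos and Johansson [1] extended the model to linear constraints with a decision-dependent right-hand side. They showed that repeated constrained minimization (RCM) converges to a constrained equilibrium point, and they bounded the distance from that point to the constrained optimal point.

Each RCM iterate satisfies the constraints induced by its predecessor, and the follow-up work [3] uses this as its notion of feasibility. Among all sequences that are feasible in this sense, RCM is the greedy one and the optimal point is the best constant one. This suggests a question: *can a nonconstant sequence beat the optimal point in the long run, and by how much?*

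We answer it under the assumptions of [1]. Let $q$ be the contraction factor of [1], $\gamma$ the strong convexity parameter, and $\Lambda$ the sensitivity of the Lagrangian, defined in (4). No sequence improves on the equilibrium by more than $\Lambda^2/(2\gamma)$ per round. Theorem 1 shows that, under moderate constraint feedback, the worst-case improvement on the *optimal point* is exactly the fraction $4q/(1+q)^2$ of this amount. Theorem 2 gives the sharp leading constants when only the constraints respond. Theorem 3 identifies when RCM itself is optimal. As a by-product, we remove the factors $\sqrt{d_w}$ and the smallness condition from the distance bound of [1].

The closest work compares equilibria with the best fixed decision [1], [2], [4]. Stateful models allow a delayed response, but they study convergence of retraining or seek the best steady state [5]–[8]. Optimal prediction paths are computed in [9] for a scalar model with linear response. Mixtures of decisions are used in [10] to obtain stability. To our knowledge, none of these works bounds the loss from holding a decision fixed in terms of the sensitivities.

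The fact that cycles can outperform steady states is classical in periodic control [11], growth theory [12] and pricing [13]. Economic model predictive control characterizes optimal steady-state operation through duality and dissipativity [14]–[16]. These criteria concern a given model, whereas we determine the size of the gain over a whole class of nonconvex responses. We borrow two devices: the rotation of the stage cost by a multiplier [14], and the change of variables that freezes a moving constraint set [17].

Section II sets up the problem. Section III bounds the gain over the optimal point, and Section IV treats optimality of the equilibrium. Section V constructs the extremal examples, and Section VI concludes. The upper bounds are proved in the Appendix.

## II. Problem Setup

### A. Main Definitions

Let $G\in\mathbb R^{d_w\times n}$, let $l$ be a twice continuously differentiable loss, and let $\mathcal D,\mathcal D_g$ be distribution maps. Write
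$$f_x(y)=\mathbb E_{z\sim\mathcal D(x)}[l(y,z)],\qquad \xi(x)=\mathbb E_{w\sim\mathcal D_g(x)}[w],$$
where all expectations are assumed finite. The problem of [1] is
$$\min_x f_x(x)\quad\text{s.t.}\quad Gx\le\xi(x).\tag{1}$$

**Definition 1** (Optimal and equilibrium points [1]). A *constrained optimal point* $x_o$ is a solution of (1). A *constrained equilibrium point* $x_s$ minimizes $f_{x_s}(y)$ subject to $Gy\le\xi(x_s)$. We denote its Lagrange multiplier by $\lambda_s$, and set $V_o=f_{x_o}(x_o)$ and $V_s=f_{x_s}(x_s)$.

**Definition 2** (Schedule). A *schedule* is a bounded sequence $(x_t)_{t\ge0}$ with $Gx_t\le\xi(x_{t-1})$ for all $t\ge1$. Its cost is
$$J=\liminf_{N\to\infty}\frac1N\sum_{t=1}^Nf_{x_{t-1}}(x_t).\tag{2}$$
The infimum of $J$ over all schedules is $V_d$. The *value of cycling* is $V_o-V_d$.

The constraints must hold in every round. Constant schedules are exactly the feasible points of (1), so $V_d\le V_o\le V_s$.

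### B. Key Assumptions and Preliminary Results

The following assumptions, all taken from [1], hold throughout.

**Assumption 1.** The loss $l(x,z)$ is $\gamma$-strongly convex in $x$ and $L_z$-Lipschitz in $z$. Its gradient $\nabla_xl$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$.

**Assumption 2.** The maps $\mathcal D$ and $\mathcal D_g$ are $\epsilon$- and $\epsilon_g$-Lipschitz, respectively, in the 1-Wasserstein distance.

**Assumption 3.** The rows of $G$ are linearly independent.

By Kantorovich–Rubinstein duality,
$$\begin{aligned}|f_x(y)-f_{x'}(y)|&\le L_z\epsilon\|x-x'\|,\\ \|\nabla f_x(y)-\nabla f_{x'}(y)\|&\le\beta_z\epsilon\|x-x'\|,\\ \|\xi(x)-\xi(x')\|&\le\epsilon_g\|x-x'\|.\end{aligned}\tag{3}$$
Let $\underline\sigma=\sqrt{\lambda_{\min}(GG^{\rm T})}$ and $G^+=G^{\rm T}(GG^{\rm T})^{-1}$. Define
$$L_{x^*}=\frac{\sqrt{\beta_x/\gamma}}{\underline\sigma},\qquad q=\frac{\epsilon\beta_z}{\gamma}+L_{x^*}\epsilon_g,\qquad\Lambda=L_z\epsilon+\epsilon_g\|\lambda_s\|.\tag{4}$$

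**Lemma 1** ([1, Theorem 1]). *If $q<1$, there is a unique equilibrium point, and the RCM iterates $x_t=\arg\min\{f_{x_{t-1}}(y):Gy\le\xi(x_{t-1})\}$ converge to it.*

Thus RCM generates a schedule of cost $V_s$. When $q<1$, fixing the initial decision does not change $V_d$. Indeed, given a schedule $(x_t)$ and any $\tilde x_0$, the recursion $\tilde x_t=x_t+G^+(\xi(\tilde x_{t-1})-\xi(x_{t-1}))$ defines a schedule with $\tilde x_t-x_t\to0$.

The next lemma is proved in Appendix A.

**Lemma 2.** *If an equilibrium point $x_s$ exists, then an optimal point exists, and*
$$V_s-V_d\le\frac{\Lambda^2}{2\gamma},\qquad\|x_o-x_s\|\le\frac{2\Lambda}{\gamma}.\tag{5}$$

The distance bound extends that of [2] for fixed constraints. It replaces the bound
$$\frac{2(L_z\epsilon+\epsilon_g\sqrt{d_w}\|\lambda_s\|)}{\gamma(1-L_{x^*}\epsilon_g\sqrt{d_w})^2}$$
of [1, Theorem 3], and it needs no smallness condition.

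## III. Schedules that Beat the Optimal Point

### A. Decision-Dependent Objective and Constraints

Our first result identifies how much of the gain in (5) can be out of reach of every fixed decision.

**Theorem 1.** *Suppose that $0<q<1$ and $L_{x^*}\epsilon_g\le1/2$. Then*
$$V_o-V_d\le\frac{4q}{(1+q)^2}\cdot\frac{\Lambda^2}{2\gamma}.\tag{6}$$
*For every $q\in(0,1)$, the factor $4q/(1+q)^2$ is best possible, even among schedules of period two.*

The bound is proved in Appendix B, and its sharpness in Section V-A. The proof shrinks a schedule toward $x_s$ and corrects each decision so that it satisfies the constraints it induces. On average, the corrected decisions lose at most the amount in (6).

The factor tends to one as $q$ reaches the threshold of Lemma 1. Strong constraint feedback can produce the full gain before that threshold: Section V-D gives a problem with $q<1$, $x_o=x_s$ and $V_o-V_d=\Lambda^2/(2\gamma)$. Some restriction on $L_{x^*}\epsilon_g$ is therefore necessary. We do not claim that $1/2$ is the largest admissible value.

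**Remark 1.** Suppose that the distributions in round $t$ are the mixtures $\sum_{j\ge0}\alpha_j\mathcal D(x_{t-j})$ and $\sum_{j\ge0}\alpha_j\mathcal D_g(x_{t-j})$, where $\alpha$ is any probability vector and $x_t=x_0$ for $t<0$. This includes the geometric memory of [6]. Bounds (5) and (6) remain valid, as shown at the end of Appendix B. Hence no such memory has a larger worst case than a delay of one round.

### B. Decision-Dependent Constraints Only

Now let $\epsilon=0$. The objective is a fixed strongly convex function, so a cycle can help only by relaxing future constraints. If $\xi$ is affine, Jensen's inequality gives $V_d=V_o$. Nonlinear responses behave differently.

Let $W_m(q)$ be the supremum of $\gamma(V_o-V_d)/\Lambda^2$ over all dimensions, losses, matrices and distribution maps with $\epsilon=0$, $d_w=m$, $L_{x^*}\epsilon_g=q$ and $\Lambda>0$. Define
$$c_*=\max_{0\le\vartheta\le\pi/2}\cos\vartheta\,(\vartheta+\sin\vartheta\cos\vartheta)=0.914\ldots$$

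**Theorem 2.** *As $q\to0$, with absolute implied constants,*
$$W_1(q)=\tfrac8{27}\,q+O(q^{5/4}),\qquad W_m(q)=c_*\,q+O(q^2)\quad\text{for all }m\ge2.$$
*Both leading terms are achieved by schedules of period two, in problems where $x_s$ is the unique optimal point.*

The upper bounds are proved in Appendix C, and the lower bounds in Sections V-B and V-C.

In the original units, the worst-case gain is $8/27$ or $c_*$ times $L_{x^*}\epsilon_g^3\|\lambda_s\|^2/\gamma$, to leading order. It is one order smaller in $\epsilon_g$ than the bound (5). The constant jumps because a second constraint lets $\xi$ oscillate orthogonally to $\lambda_s$, which costs nothing to first order. Further constraints add nothing to the leading term.

For later use, fix a maximizer $\vartheta$ and put $S=\sin\vartheta$, $C=\cos\vartheta$ and $T=\vartheta+SC$. The maximizer is interior, so
$$c_*=CT,\qquad ST=2C^3,\qquad T=2\int_0^S\sqrt{1-v^2}\,dv>2SC.\tag{7}$$
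In particular, $C>S$.

## IV. Relating Equilibrium Points and Optimal Schedules

When the equilibrium is a vertex, staying away from it requires leaving some constraints slack. If slack is expensive enough, greedy retraining is optimal.

**Theorem 3.** *Let $d_w=n$, and let $x_s$ be an equilibrium point with $\underline\lambda=\min_i(\lambda_s)_i>0$. If*
$$\Lambda\le(\underline\sigma-\epsilon_g)\,\underline\lambda,\tag{8}$$
*then $V_d=V_o=V_s$.*

*Conversely, let $\epsilon=0$, $G=I$ and $\epsilon_g<1$. If (8) fails, there is an $\epsilon_g$-Lipschitz constraint map with the same $x_s$ and $\lambda_s$ for which $V_d<V_s$.*

The proof is in Appendix D. For a scalar decision with $G=1$ and $\epsilon=0$, condition (8) reads $\epsilon_g\le1/2$.

**Example.** Minimize $(x-1)^2$ subject to $x\le\epsilon_g|x|$. For every $\epsilon_g<1$, RCM converges to $x_s=x_o=0$. By Theorem 3 and its proof, a schedule beats this point if and only if $\epsilon_g>1/2$.

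## V. Extremal Examples

All distributions in this section are point masses.

### A. Sharpness of Theorem 1

Fix $q\in(0,1)$ and put $r=(1+3q)/(1+q)^2$, so that $qr<1$ and $r<2$. Let $\bar x$ denote the projection of a scalar $x$ onto $[-r,r]$. Take $\mathcal D(x)=\delta_x$, the fixed constraint $x\le2$, and $l=x^2/2+R$, where
$$R(x,z)=-(1-qr)|\bar z|+q\bar z\bar x+qr(|x|-r)_+.$$
The slopes of $R$ in $x$ are $-qr$, $q\bar z$ and $qr$, in this order, so $R$ is convex in $x$. It is 1-Lipschitz in $z$, and its mixed differences are at most $q|x-x'||z-z'|$ in absolute value.

For every $x$,
$$l(x,x)\ge(\tfrac12+q)\bar x^2-(1-qr)|\bar x|\ge-\frac{(1-qr)^2}{2(1+2q)}.$$
Alternating between $r$ and $-r$ costs $r^2/2-r$. Hence
$$V_o-V_d\ge r-\frac{r^2}2-\frac{(1-qr)^2}{2(1+2q)}=\frac{2q}{(1+q)^2}.$$

Finally, mollify the globally Lipschitz function $R$. This preserves the three properties above, makes $\beta_x$ finite, and changes $l$ uniformly by an arbitrarily small amount. The resulting problems have $\gamma=L_z=\epsilon=\Lambda=1$, $\beta_z=q$ and $\epsilon_g=0$. They approach equality in (6).

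### B. One Constraint

For small $b>0$, minimize $f(u,v)=\frac12(u^2+v^2)-u/b$ subject to
$$u\le b\max\Big\{u,\ \frac{\sqrt8\,v-u}3-\frac4{9+3b}\Big\}.$$
Here $x_s=0$, $\lambda_s=1/b$, $q=\epsilon_g=b$ and $\gamma=\Lambda=1$.

Put $c=1+b/3$. A feasible point satisfies either $u\le0$ or
$$\frac{cu}b\le\frac{\sqrt8}3v-\frac4{9c}\le\frac{cv^2}2.$$
In both cases $u/b\le v^2/2$. So the origin is the unique optimal point, and $V_o=0$.

Alternating between $(bU,0)$ and $(b^2U,\sqrt8/3)$ is a schedule when
$$U=\frac{8/9-4/(9+3b)}{1+b^2/3}=\frac49+\frac{4b}{27}+O(b^2).$$
Its cost is $\frac12[\frac49-(1+b)U]+O(b^2)=-\frac8{27}b+O(b^2)$, as required.

### C. Two Constraints and a Cycloid

For $|v|\le S$, define
$$I(v)=\int_0^v\sqrt{1-t^2}\,dt,\qquad\Gamma(v)=\big(\tfrac12v^2,\,I(v)\big),\qquad N(v)=\big(\sqrt{1-v^2},\,-v\big).$$
The curve $\Gamma$ is a cycloid parametrized by arc length, and $N$ is its unit normal. Since $N'=-\Gamma'/\sqrt{1-v^2}$, the map $(v,\rho)\mapsto\Gamma(v)+\rho N(v)$ is 1-Lipschitz on $[-S,S]\times[0,C]$.

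Let $b>0$ be small. For $x=(u,w,v)\in\mathbb R^3$, let $\bar v$ be the projection of $v$ onto $[-S,S]$, and set
$$\rho=\min\{|w-bI(\bar v)|,\,C\},\qquad(\phi,\chi)=\Gamma(\bar v)+\rho N(\bar v).$$
Then $(\phi,\chi)$ is $(1+b)$-Lipschitz in $x$. Minimize $\frac12\|x\|^2-u/b$ subject to the two constraints
$$\frac{u\pm w}{\sqrt2}\le b\,\frac{\phi\pm\chi}{\sqrt2}.$$
Here $x_s=0$, $\|\lambda_s\|=1/b$, $q=\epsilon_g=b(1+b)$ and $\Lambda=1+b$.

For $b\le1/2$, every feasible point satisfies
$$u\le b\phi-|w-b\chi|\le b(\tfrac12v^2+\rho)-(1-b)\rho\le\tfrac12bv^2.$$
Again the origin is the unique optimal point, and $V_o=0$.

Put $\rho_0=bT/(1+bS)$, $U=S^2/2+\rho_0C$ and $Z=T/2-\rho_0S$. At the points $x^\pm=(bU,\mp bZ,\pm S)$ we have $\rho=\rho_0$ and $(\phi,\chi)=(U,\pm Z)$. Thus each point is feasible after the other. Alternating between them costs
$$\tfrac12S^2-U+O(b^2)=-c_*b+O(b^2).$$
This proves the lower bound for $m=2$. For larger $m$, add coordinates with inactive fixed constraints.

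### D. Strong Constraint Feedback

Write $x=(u,y)\in\mathbb R\times\mathbb R^3$. Put $\delta=1/50$, $\nu=1-16\delta^2$ and
$$H(y)=\max\{y_1-y_3/2,\ y_2+y_3/2\}-\|y\|/2.$$
Let $Gx=(u,y_1,y_2)$ and $\xi(x)=(\nu u+\delta H(y),\,y_3/2,\,-y_3/2)$. Since $H$ is 2-Lipschitz, increments satisfy
$$\|\Delta\xi\|^2\le(\nu^2+16\delta^2)\big(|\Delta u|^2+\tfrac14\|\Delta y\|^2\big)+\tfrac12\|\Delta y\|^2.$$
We may therefore take $\epsilon_g^2=1-\nu+\nu^2\in[3/4,1)$.

On the feasible set $\mathcal F$ of (1), we have $u\le-\|y\|/(32\delta)$. The two points $x^\pm$ with $u=1/(48\delta)$ and $y=\pm(-\frac12,\frac12,1)$ form a schedule, because $H>1/3$ at both. For $x\in\mathcal F$,
$$\langle x^\pm,x\rangle\le\Big(\sqrt{3/2}-\frac1{1536\,\delta^2}\Big)\|y\|\le0.$$
Hence $\operatorname{dist}(x^\pm,\mathcal F)=\|x^\pm\|$. As $\xi$ is positively homogeneous, we can scale both points to unit norm.

Take $l(x,z)=\frac12\|x\|^2+z$, and let $\mathcal D(x)$ be the point mass at $-\operatorname{dist}(x,\mathcal F)$. Then $x_o=x_s=0$, $\lambda_s=0$, $\gamma=\Lambda=1$ and $q=\epsilon_g<1$. The schedule costs $-1/2$, so Lemma 2 gives $V_o-V_d=\Lambda^2/(2\gamma)$.

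## VI. Conclusion

When distributions respond with a delay, the constrained optimal point need not be the best way to operate. We found the exact worst-case value of cycling under moderate constraint feedback, and its sharp leading term when only the constraints respond. Two decisions suffice to approach each worst case. It remains open to find the exact worst case throughout the range $1/2<L_{x^*}\epsilon_g<1$, and to learn a good schedule when the distribution maps are unknown.

## Appendix

### A. Normalization and Proof of Lemma 2

Translate the decision and the loss so that $x_s=0$ and $V_s=0$, and write $\lambda=\lambda_s$. The KKT conditions give $\xi(0)\ge0$, $\lambda^{\rm T}\xi(0)=0$ and $\nabla f_0(0)=-G^{\rm T}\lambda$. Define
$$\zeta(x)=\xi(x)-\xi(0),\qquad\ell(y)=f_0(y)+\lambda^{\rm T}Gy,\qquad h(x,y)=f_x(y)-f_0(y)-\lambda^{\rm T}\zeta(x).$$
Then $\ell(0)=0$, $\nabla\ell(0)=0$, $h(0,y)=0$, and
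$$f_x(y)=\ell(y)+h(x,y)+\lambda^{\rm T}(\xi(x)-Gy).\tag{9}$$

If $\Lambda=0$, then $h=0$, so $V_d=0$, $x_o=0$ and all our upper bounds hold. Otherwise, rescale the decision, the loss and the constraints so that $\gamma=\Lambda=\underline\sigma=1$. This leaves unchanged the quantities
$$a=\epsilon\beta_z/\gamma,\qquad b=\epsilon_g/\underline\sigma,\qquad\kappa=\beta_x/\gamma\ge1,\qquad B=\sqrt\kappa\,b,\qquad q=a+B.$$
Now $\ell$ is 1-strongly convex and $\kappa$-smooth, and (3) gives
$$|h(x,y)-h(x',y)|\le\|x-x'\|,\qquad|h(x,y)-h(x,y')|\le a\|x\|\|y-y'\|.\tag{10}$$

Fix a schedule, and choose horizons $N_j$ along which the averages in (2) tend to $J$. For a bounded real sequence $(u_t)$, let $\operatorname{av}u_t$ be the limit of $N_j^{-1}\sum_{t\le N_j}u_t$ along a fixed free ultrafilter. This functional is linear, positive and shift invariant. For a periodic sequence it is the mean over one period.

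For bounded vector sequences, put $\langle x,y\rangle_{\rm av}=\operatorname{av}\langle x_t,y_t\rangle$, with seminorm $\|\cdot\|_{\rm av}$. Let $r=\|x\|_{\rm av}$ and $\pi_t=\lambda^{\rm T}(\xi(x_{t-1})-Gx_t)\ge0$. By (9), (10) and shift invariance,
$$J=\operatorname{av}[\ell(x_t)+h(x_t,x_{t+1})+\pi_t]\ge\tfrac12r^2-r.\tag{11}$$
Thus $J\ge-1/2$, and $J\le0$ implies $r\le2$. Applied to constant schedules, (11) shows that the continuous objective of (1) is coercive on its closed, nonempty feasible set. So $x_o$ exists and $\|x_o\|\le2$. ∎

### B. Proof of Theorem 1

*Feasible points.* Let $K=\{k:Gk\le\xi(0)\}$. This set is convex and contains $0$, and the linear function $\pi(k)=-\lambda^{\rm T}Gk$ is nonnegative on it. Since $b<1$, the equation
$$y=k+G^+\zeta(y)$$
has a unique solution $y(k)$. This solution is $(1-b)^{-1}$-Lipschitz in $k$, and $y(0)=0$. Its slack is $\xi(y)-Gy=\xi(0)-Gk$, so it is feasible for (1) when $k\in K$. By (9),
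$$V_o\le\ell(y(k))+h(y(k),y(k))+\pi(k)\qquad(k\in K).\tag{12}$$
The schedule supplies the points $k_t=x_t-G^+\zeta(x_{t-1})\in K$, with $\pi(k_t)=\pi_t$.

*Shrinking the schedule.* If $r=0$, then $J\ge0\ge V_o$, so assume $r>0$. For $\theta\in[0,1]$, let $y_t=y(\theta k_t)$, $Y=\|y\|_{\rm av}$ and $D=\|y-x\|_{\rm av}$. Since $y_t-\theta x_t=G^+(\zeta(y_t)-\theta\zeta(x_{t-1}))$,
$$\|y-\theta x\|_{\rm av}\le b(Y+\theta r).\tag{13}$$
By (10),
$$h(y_t,y_t)-h(x_t,x_{t+1})\le a\|y_t\|\|y_t-x_{t+1}\|+\|y_t-x_t\|.$$
Averaging (12) and subtracting the identity in (11) therefore gives
$$V_o-J\le\operatorname{av}[\ell(y_t)-\ell(x_t)]+aY(Y+r)+D.\tag{14}$$

Put $\eta=(1-q)/(1+3q)$. The quantity $Y$ is continuous in $\theta$ and vanishes at $\theta=0$. At $\theta=1$, (13) gives $Y\ge\frac{1-b}{1+b}r\ge\eta r$. Fix $\theta$ such that $Y=\eta r$.

Define $\mu\in[0,1]$ by $\langle x,y\rangle_{\rm av}=\eta r^2(1-2\mu)$. Then
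$$\|y-\theta x\|_{\rm av}^2=r^2\big[(\eta+\theta)^2-4\eta\theta(1-\mu)\big]\ge r^2(\eta+\theta)^2\mu.$$
Comparing with (13) yields $\mu\le b^2$. Moreover,
$$D^2=r^2\big[(1-\eta)^2+4\eta\mu\big],\qquad D\le r\Big(1-\eta+\frac{2\eta\mu}{1-\eta}\Big).\tag{15}$$

*The change in the loss.* The function $g=\ell-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, with $\nabla g(0)=0$. Cocoercivity gives $\|\nabla g(y)-\frac{\kappa-1}2y\|\le\frac{\kappa-1}2\|y\|$. Using $g(y)-g(x)\le\langle\nabla g(y),y-x\rangle$ and (15), we obtain
$$\operatorname{av}[g(y_t)-g(x_t)]\le\frac{\kappa-1}2\big(\langle y,y-x\rangle_{\rm av}+YD\big)\le\frac{(\kappa-1)\eta\mu}{1-\eta}\,r^2.\tag{16}$$

*Combining the estimates.* Let $c=(1+q)^2/(8q)$, and use $D\le\frac1{4c}+cD^2$ in (14). With (15) and (16), this gives
$$V_o-J\le\frac{2q}{(1+q)^2}+r^2\,\Xi,$$
where
$$\Xi=-\frac{1-\eta^2}2+a\eta(1+\eta)+c(1-\eta)^2+\eta b^2\Big(4c+\frac{\kappa-1}{1-\eta}\Big).$$
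Our choices satisfy $\frac12(1-\eta^2)=q\eta(1+\eta)+c(1-\eta)^2$ and $(1-\eta)^{-1}\le4c$. Hence
$$\Xi\le B\eta\,(4cB-1-\eta)=\frac{B\eta(1+q)}{2q(1+3q)}\big[B(1+q)(1+3q)-4q\big].$$
If $q\le1/3$, the bracket is negative because $B\le q$. If $q\ge1/3$, then $B\le1/2$ bounds it by $\frac12(3q-1)(q-1)\le0$. Thus $\Xi\le0$, which proves (6). ∎

For Remark 1, replace $\xi(x_{t-1})$ and $\zeta(x_{t-1})$ by their $\alpha$-weighted averages. In (11), $h(x_t,x_{t+1})$ becomes $\sum_j\alpha_jh(x_t,x_{t+j})$. Shifts preserve $\|\cdot\|_{\rm av}$, so the bounds (11), (13) and (14) still hold. The rest of the proof is unchanged.

### C. Proof of Theorem 2

Here $a=0$ and $q=\sqrt\kappa\,b\ge b$. The map $\omega=\zeta/b$ is 1-Lipschitz, the vector $\hat\lambda=b\lambda$ has unit norm, and $h(x,y)=-\phi(x)$ with $\phi=\langle\hat\lambda,\omega\rangle$. We may assume $J\le V_o$, so that $r\le2$. We take $q$ small, and all implied constants are absolute.

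**Step 1: A bound for each round.** Take $x\in\mathbb R^n$, $k\in K$ and $\tau\in(0,1)$. Put $y=y((1-\tau)k)$ and $e=y-(1-\tau)x$. Apply strong convexity to $y=(1-\tau)x+\tau(e/\tau)$, and use $\ell\le\frac\kappa2\|\cdot\|^2$:
$$\ell(y)\le(1-\tau)\ell(x)+\frac{\kappa\|e\|^2}{2\tau}-\frac{1-\tau}{2\tau}\|y-x\|^2.$$
Insert this in (12), use $\phi(y)\ge\phi(x)-\|y-x\|$, and maximize over $\|y-x\|$. The result is
$$V_o\le(1-\tau)\ell(x)-\phi(x)+\pi(k)+\frac\tau{2(1-\tau)}+\frac{\kappa\|e\|^2}{2\tau}.\tag{17}$$
Since $e=G^+\zeta(y)+(1-\tau)(k-x)$, we always have
$$\|e\|\le\frac b{1-b}\|k\|+\|k-x\|.\tag{18}$$

Define
$$E_t=\ell(x_t)-\phi(x_t)+\pi_t-V_o,\qquad\Delta_t=\|\omega(x_t)-\omega(x_{t-1})\|,\qquad n_t=\|x_t\|+\|x_{t-1}\|.$$
Then $\operatorname{av}E_t=J-V_o$ and $\Delta_t\le n_t$. For $(x,k)=(x_t,k_t)$, we have $e=bG^+(\omega(y)-(1-\tau)\omega(x_{t-1}))$. Hence $\|e\|\le b(\|e\|+\Delta_t+\tau n_t)$, and (17) yields
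$$-E_t\le\frac\tau{2(1-\tau)}-\tau\ell(x_t)+\frac{q^2(\Delta_t+\tau n_t)^2}{2\tau(1-q)^2}.\tag{19}$$

**Step 2: How far the response can move.** Let $\Delta^2=\operatorname{av}\Delta_t^2$. We claim that
$$\Delta\le T+2C(r-S)+O(q).\tag{20}$$
By (7), this holds if $\Delta=0$. Otherwise, define $d>0$ by $d^2=\operatorname{av}\|x_t-x_{t-1}\|^2$, so that $d\le2r$.

For $u\in[0,1]$, put $x_t^u=(1-u)x_{t-1}+ux_t$, and define $k_t^u\in K$ in the same way. Apply (17) to $(x_t^u,k_t^u)$ with $\tau=q$. By (18), $\|e\|_{\rm av}=O(b)$. Averaging and using strong convexity, we get
$$V_o\le\operatorname{av}[\ell(x_t)+\pi_t]-\tfrac12u(1-u)d^2-\operatorname{av}\phi(x_t^u)+O(q).$$
Since $J\le V_o$, the function $P(u)=\operatorname{av}[\phi(x_t^u)-\phi(x_t)]$ satisfies
$$P(0)=P(1)=0,\qquad P(u)\le-\tfrac12u(1-u)d^2+O(q).\tag{21}$$

Let $\nu_t=(\omega(x_t)-\omega(x_{t-1}))/\Delta$ and $Q(u)=\operatorname{av}\langle\nu_t,\omega(x_t^u)\rangle$. Then $Q(1)-Q(0)=\Delta$. By shift invariance, $\nu$ and the constant sequence $\hat\lambda$ are orthonormal. Bessel's inequality therefore shows that the planar curve $(P,Q)$ is $d$-Lipschitz.

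Reparametrize this curve by $v=d(u-\frac12)$, so that $P'^2+Q'^2\le1$ almost everywhere on $[-d/2,d/2]$. Let $\psi(v)=\bar v/\sqrt{1-\bar v^2}$, where $\bar v$ is the projection of $v$ onto $[-S,S]$. This function is bounded, Lipschitz and nondecreasing. Integrating by parts twice and using (21),
$$\int\psi P'=-\int\psi'P\ge\frac12\int\psi'(v)\Big(\frac{d^2}4-v^2\Big)dv-O(q)=\int v\psi(v)\,dv-O(q).$$
Since $Q'+\psi P'\le\sqrt{1+\psi^2}$, it follows that
$$\Delta\le2\int_0^{d/2}\Big(\sqrt{1+\psi^2}-v\psi\Big)dv+O(q).$$
The integrand is nonincreasing on $[0,\infty)$ and equals $\sqrt{1-v^2}$ on $[0,S]$. Thus the integral is concave in its upper limit and lies below its tangent at $S$. This gives $\Delta\le T+2C(d/2-S)+O(q)$, proving (20).

**Step 3: Any number of constraints.** Average (19) with $\tau=q\tau_0$, where $\tau_0=T/C=2C^2/S$. Using $\operatorname{av}\ell(x_t)\ge r^2/2$ and (20),
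$$V_o-J\le q\left[\frac{\tau_0}2(1-r^2)+\frac{(T+2C(r-S))^2}{2\tau_0}\right]+O(q^2).$$
The bracket is concave in $r$, because $C>S$ implies $\tau_0>2C$. At $r=S$, its derivative vanishes and its value is $CT=c_*$. Therefore $W_m(q)\le c_*q+O(q^2)$ for every $m$.

**Step 4: One constraint.** Now $G$ is a unit row, $\omega=\phi$, $\xi(0)=0$, and $Gx_t=b(\phi(x_{t-1})-\pi_t)$.

We first discard exceptional rounds. Since $V_o\le0$ and $\phi(x)\le\|x\|\le\frac12\ell(x)+1$, we have $E_t\ge\frac12\ell(x_t)+\pi_t-1$. Hence
$$\|x_t\|^2+\ell(x_t)+\pi_t=O(1+|E_t|).\tag{22}$$
Taking $\tau=q$ in (19) gives
$$(-E_t)_+\le O(q)(1+n_t^2)\le O(q)(1+|E_t|+|E_{t-1}|).\tag{23}$$
Because $\operatorname{av}E_t\le0$ and $\operatorname{av}n_t^2\le16$, it follows that $\operatorname{av}|E_t|=O(q)$.

Put $\delta=q^{1/4}$, and call round $t$ *good* if $|E_t|,|E_{t-1}|,|E_{t-2}|\le\delta^2$. By Markov's inequality, the other rounds have frequency $O(\sqrt q)$. By (23), they contribute at most $O(q^{3/2})$ to $-\operatorname{av}E_t$.

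Let $t$ be good and $j\in\{t-1,t\}$. Apply (17) with $x=x_j$, $\tau=\delta$ and $k=x_j-G^{\rm T}Gx_j$. Here $k\in K$ and $\pi(k)=0$, while (18) and (22) give $\|e\|=O(b)$. Therefore
$$\pi_j+\delta\,\ell(x_j)\le\delta/2+O(\delta^2).$$
So $\pi_j=O(\delta)$ and $\ell(x_j)\le\frac12+O(\delta)$.

For every round, define $p_t=\sqrt{(1-2\ell(x_t))_+}\in[0,1]$. By the definition of $E_j$, good rounds satisfy
$$\Delta_t=\tfrac12|p_t^2-p_{t-1}^2|+O(\delta).$$
In such a round, use (19) with $\tau=q(\Delta_t+\delta)/(p_t+\delta)=O(q^{3/4})$. For small $q$ we have $\tau n_t\le\delta$, and so
$$-E_t\le\frac{q(\Delta_t+\delta)(p_t+\delta)}{(1-q)^2}+\tau^2=\frac q2\,p_t\,|p_t^2-p_{t-1}^2|+O(q^{5/4}).\tag{24}$$

It remains to average the main term. Let $A(p)=\frac49p-\frac16p^2$, which is increasing and concave on $[0,1]$. We claim that, for $p,p'\in[0,1]$,
$$\tfrac8{27}+A(p')-A(p)-\tfrac12p'\,|p'^2-p^2|\ge0.\tag{25}$$

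- If $p\ge p'$, the left side decreases in $p$. At $p=1$ it equals $\frac1{54}(1-3p')^2(1+3p')\ge0$.
- If $p\le p'$, the left side is concave in $p'$. It equals $\frac8{27}$ at $p'=p$ and $\frac2{27}(1-3p)^2$ at $p'=1$.

This proves (25). Apply it with $(p,p')=(p_{t-1},p_t)$ and average over all rounds. The terms in $A$ cancel, so the nonnegative main term of (24) has average at most $\frac8{27}q$. Hence $V_o-J\le\frac8{27}q+O(q^{5/4})$. Together with Sections V-B and V-C, this proves the theorem. ∎

### D. Proof of Theorem 3

All multipliers are positive, so $\xi(0)=0$. In the units of Appendix A, condition (8) reads $(1-b)\underline\lambda\ge1$. The slack $s_t=\xi(x_{t-1})-Gx_t\ge0$ satisfies $\|s_t\|\le\pi_t/\underline\lambda$. Since $G$ is square,
$$\|x_t\|\le\|Gx_t\|\le b\|x_{t-1}\|+\pi_t/\underline\lambda.$$
Averaging gives $\operatorname{av}\pi_t\ge\operatorname{av}\|x_t\|$. By (10) and the identity in (11), $J\ge0=V_s$.

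For the converse, translate $x_s$ to the origin without rescaling. Put $\hat\lambda=\lambda_s/\|\lambda_s\|$ and $\xi(x)=\epsilon_g\|x\|\hat\lambda$. Let $e_i$ be a coordinate vector with $(\lambda_s)_i=\underline\lambda$. For $\delta>0$, repeating the block
$$-\delta e_i,\quad\delta\epsilon_g\hat\lambda,\quad\delta\epsilon_g^2\hat\lambda,\quad\dots,\quad\delta\epsilon_g^{N}\hat\lambda$$
gives a schedule. Since $\nabla f_0(0)=-\lambda_s$, its cost is
$$V_s+\frac\delta{N+1}\Big(\underline\lambda-\|\lambda_s\|\sum_{j=1}^N\epsilon_g^j\Big)+O(\delta^2).$$
If (8) fails, then $\underline\lambda<\|\lambda_s\|\epsilon_g/(1-\epsilon_g)$. Choosing $N$ large and then $\delta$ small makes the cost less than $V_s$. ∎
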